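# Optimal Sequential Estimation of the Mean of a Minification Process with Unknown Innovation Law

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An estimate is often required to have a stated precision, while the number of observations needed for it depends on unknown features of the population. Suppose, for example, that the mean $\mu$ of a stationary sequence with variance $\sigma^2$ is estimated by $\bar X_n$, and that the risk $A\sigma^{-2}E(\bar X_n-\mu)^2$ is not to exceed a small number $u$. This takes about
$$n_0=AB/u,\qquad B=1+2\sum_{j\ge1}\operatorname{Corr}(X_0,X_j),$$
observations. Since $B$ is unknown, the sample size must be chosen from the data.

Sequential rules for independent observations were studied by Chow and Robbins (1965) and Chow and Yu (1981). Sriram (1987) treated the mean of an autoregression, and Konev and Pergamenshchikov (1997) gave an asymptotically minimax procedure for that model. Glynn and Whitt (1992) and Blanchet, Glynn and Yang (2026) proved the validity of sequential intervals for general dependent data.

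The closest earlier result is Theorem 3.2.1 of Jacob (1998), which concerns the minification process $X_i=k\min(X_{i-1},Z_i)$. The corresponding fixed-sample theory is in Balakrishna and Jacob (2003). The theorem treats $B$ as a known function of $k$, which requires knowledge of the shape of the marginal law. It also assumes $EZ_1^{2p}<\infty$ for some $p>2$. It gives a stopping time equivalent to $n_0$, almost surely and in mean, at which the sample mean is asymptotically normal and has risk asymptotic to $u$. We know of no later improvement for this model.

This paper strengthens that theorem in three ways.

1. Both $k$ and the innovation law are unknown. Every dependent minification process with finite $\sigma^2$ and $B$ is covered, and these processes are identified explicitly.
2. The same risk is attained with a sample size $n^*$ for which $n^*/n_0$ is a constant strictly less than one. The constant can be arbitrarily small.
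3. The size $n^*$ is optimal among all stopping rules and estimators, in the local minimax sense.

The starting point is that $X_i/k$ is the innovation $Z_i$ censored by $X_{i-1}$. We estimate the innovation law by the method of Kaplan and Meier (1958) and report the stationary mean of the fitted process. Although the censoring variables are built from the innovations themselves, the martingale methods of Gill (1980) apply exactly. The principle that independence of the innovations can be used to beat an empirical average is known for linear processes; see Schick and Wefelmeyer (2004).

Section 2 gives the procedure and the main theorem, and Section 3 proves optimality. Section 4 computes the saving for the exponential process and one other example. Section 5 treats interval estimation.

## 2. Sequential point estimation of the mean

Let $k>1$, and let $Z_i$, $i\in\mathbb Z$, be i.i.d. with an arbitrary law $G$ on $(0,\infty]$. Write $G(z)=P(Z_1\le z)$, $S=1-G$ and $\log^-z=\max(0,-\log z)$. We always assume $P(Z_1<\infty)>0$ and $E\log^-Z_1<\infty$. These are the conditions for
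$$X_i=k\min(X_{i-1},Z_i)\tag{2.1}$$
to have a stationary solution in $(0,\infty)$ (cf. Alpuim, 1989). The solution is $X_i=\min_{j\ge1}k^jZ_{i+1-j}$. Its survival function $Q=1-F$ satisfies
$$Q(x)=\prod_{j\ge1}S(x/k^j),\qquad Q(kx)=S(x)Q(x).\tag{2.2}$$
We use three conditions:

- **(C0)** $P(Z_2>kZ_1)>0$.
- **(C1)** $k^2P(Z_1=\infty)<1$.
- **(C2)** $E(\log^-Z_1)^2<\infty$.

If (C0) fails, then $X_i=kZ_i$ is an i.i.d. sequence. Lemmas 2.1 and 2.2 show that (C1) is equivalent to $\sigma^2<\infty$, and that (C2) is then equivalent to $B<\infty$. Condition (C1) is automatic for finite innovations. Infinite ones are allowed so as to include the Pareto processes of Yeh, Arnold and Robertson (1988).

A sample of size $n$ consists of $X_1,\dots,X_n$ and the initial value $X_0$. The risk of an estimator $\hat\mu$ is
$$R=A\sigma^{-2}E(\hat\mu-\mu)^2,\qquad A>0.$$
Let $\omega=\sup\{z:S(z)>0\}$ and $d\Lambda(z)=dG(z)/S(z-)$. Note that $Q(kz)>0$ exactly when $z<\omega$. Put
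$$\nu_x(z)=\#\{j\ge1:k^jz\le x\},\qquad H(z)=\int_0^\infty\nu_x(z)Q(x)\,dx.$$
The variance constant and the target sample size are
$$V=\int_{(0,\omega)}\frac{H(z)^2}{Q(kz)}\,d\Lambda(z),\qquad n^*=\frac{AV}{\sigma^2u}.\tag{2.3}$$

**The estimators.** We estimate $k$ by $\tilde k_n=\max_{1\le i\le n}X_i/X_{i-1}$, an extreme ratio of the kind used by Davis and Resnick (1989) and Jacob (1998). Put $U_i=X_i/\tilde k_n$ and $J_i=1\{X_i<\tilde k_nX_{i-1}\}$, and let
$$N(z)=\sum_{i=1}^nJ_i1\{U_i\le z\},\qquad Y(z)=\sum_{i=1}^n\big(1\{U_i>z\}+J_i1\{U_i=z\}\big),\qquad \bar Y=Y/n.$$
The product-limit estimator and its truncated version are
$$S_n(z)=\prod_{v\le z}\Big(1-\frac{\Delta N(v)}{Y(v)}\Big),\qquad \tilde S_n(z)=S_n(z)1\{z<\max_{i\le n}U_i\},$$
the product being over the jumps of $N$. Set
$$\tilde Q_n(x)=\prod_{j\ge1}\tilde S_n(x/\tilde k_n^j),\qquad \tilde\mu_n=\int_0^\infty\tilde Q_n(x)\,dx.$$
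Let $\tilde H_n$ be $H$ with $(k,Q)$ replaced by $(\tilde k_n,\tilde Q_n)$. We estimate $V$ by a regularised form of Greenwood's formula,
$$\hat V_n=\frac1n\sum_{i=1}^n\frac{J_i1\{U_i\ge1/n\}\,\tilde H_n(U_i)^2}{\bar Y(U_i)\bar Y(U_i+)+1/\log n}.$$
Let $\hat\sigma_n^2=n^{-1}\sum_{i=1}^n(X_i-\bar X_n)^2$, and let $\hat\theta_n$ be the point of $[1/\log n,\log n]$ nearest to $\hat V_n/\hat\sigma_n^2$. If $\tilde k_n\le1$ or $\hat\sigma_n=0$, take instead $\tilde\mu_n=\bar X_n$ and $\hat V_n=\hat\theta_n=1$.

**The stopping rule.** The data are inspected at the times in $\mathbb T=\{\lceil e^{\sqrt j}\rceil:j\ge1\}$, whose consecutive ratios tend to one. Define
$$T_0=\min\{n\in\mathbb T:n\ge A\hat\theta_n/u\}$$
and the events
$$\mathcal A_n=\Big\{\min_{0\le i\le n}X_i\ge e^{-\sqrt n}\Big\},\qquad \mathcal C_n=\mathcal A_n\cap\big\{|\tilde\mu_n-\bar X_n|\le n^{-1/2}\log^2n\big\}.$$
With $m=\lceil1/u\rceil$, the procedure is
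$$(T,\hat\mu)=\begin{cases}(T_0,\ \tilde\mu_{T_0})&\text{if }\mathcal C_{T_0}\text{ occurs},\\ (\max(T_0,m),\ \bar X_m)&\text{otherwise}.\end{cases}\tag{2.4}$$
The second branch is used with vanishing probability, and serves to control the risk on exceptional samples. The procedure depends only on $A$, $u$ and the data.

Let $\mathcal N_\delta$ be the set of innovation laws $G'$ with $|dG'/dG-1|\le\delta$. We write $G'\to G$ if $\|dG'/dG-1\|_\infty\to0$. A family of procedures indexed by $u$ is called *locally valid* at $G$ if
$$\lim_{\delta\to0}\limsup_{u\to0}\sup_{G'\in\mathcal N_\delta}R(G')/u\le1.$$

**Theorem 2.1.** *Under (C0)–(C2) we have $0<V<\sigma^2B<\infty$, so that $n^*/n_0=V/(\sigma^2B)<1$. As $u\to0$, the procedure (2.4) satisfies:*

*(i) $T/n^*\to1$ a.s.;*

*(ii) $E|T/n^*-1|\to0$;*

*(iii) $\sqrt T(\hat\mu-\mu)\xrightarrow{d}N(0,V)$;*

*(iv) $R/u\to1$;*

*(v) it is locally valid at $G$, and $\displaystyle\lim_{\delta\to0}\limsup_{u\to0}\sup_{G'\in\mathcal N_\delta}E_{G'}|T/n^*-1|=0$.*

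The proof rests on five lemmas, for which we fix some conventions. By (C1) we can choose $r\in(2,3)$, $q<k^{-r}$, $x_*\ge1$ and $\delta_0\in(0,1/2)$ such that $S(x_*)\le q$ for every law in $\mathcal N=\mathcal N_{\delta_0}$. Put
$$\varepsilon=\tfrac1{10}\big(\tfrac12-\tfrac1r\big),\qquad \mathcal F_i=\sigma(X_0,Z_1,\dots,Z_i).$$
In the lemmas the innovation law is any member of $\mathcal N$, and $S,Q,\mu,V$ and so on refer to that member. Constants $c,C$, order symbols and uniform integrability are uniform over $\mathcal N$. Conditions (C0)–(C2) are in force unless stated otherwise.

**Lemma 2.1.**

*(a) Under (C1) alone, $EX_0^r\le C$, $Q(x)\le C(1+x)^{-r}$ and $E[X_0\mid X_0>z]\le C(1+z)$.*

*(b) The variables $(\log^-Z_1)^2$ and $\log^-X_0$ are uniformly integrable, $P(\tilde k_n\ne k)\le Ce^{-cn}$, and*
$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^n1\{X_i>x\}\Big)\le \frac{CQ(x)}n\qquad(x>0).\tag{2.5}$$

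*(c) If (C1) fails, then $\sigma^2=\infty$. If (C1) holds and (C2) fails, then $B=V=\infty$.*

**Proof.** (a) By (2.2), $Q(kx)\le qQ(x)$ for $x\ge x_*$. Summing over the intervals $[k^jx,k^{j+1}x)$ gives the first two bounds, and gives $\int_x^\infty Q\le CxQ(x)$ for $x\ge x_*$. For $z<x_*$ it follows that $\int_z^\infty Q\le CQ(z)$.

(b) Every law in $\mathcal N$ is dominated by twice the central law, and $F(x)\le\sum_{j\ge1}G(x/k^j)$. Also
$$\int_0^1\sum_{j\ge1}G(x/k^j)\frac{dx}x=\sum_{j\ge1}E(\log^-Z_1-j\log k)^+<\infty.$$
This proves the uniform integrability.

Since $X_{i-1}\le kZ_{i-1}$, we have $\tilde k_n=k$ as soon as $Z_i\ge kZ_{i-1}$ for some $1\le i\le n$. Applying (C0) to disjoint pairs gives the exponential bound.

Let $Q_j(x)=\prod_{l=1}^jS(x/k^l)$. Iterating (2.1) gives $P(X_0>x,X_j>x')=Q_j(x')Q(x\vee x'k^{-j})$, while $Q(x')=Q_j(x')Q(x'k^{-j})$. Hence
$$\operatorname{Cov}(1\{X_0>x\},1\{X_j>x'\})=Q_j(x')\,Q(x\vee x'k^{-j})\,F(x\wedge x'k^{-j})\ge0.\tag{2.6}$$
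Take $x'=x$ and separate the indices $j$ with $xk^{-j}\ge x_*$ from the others. This gives
$$\sum_{j\ge1}Q_j(x)F(xk^{-j})\le\sum_{j\ge1}q^j+\sum_{l\ge0}F(x_*k^{-l})\le C,$$
which proves (2.5).

(c) Choose $b>0$ with $Q(2b)>0$. If (C1) fails, then $Q(k^jb)\ge k^{-2j}Q(b)$, and so $EX_0^2=\infty$.

Suppose instead that (C1) holds and (C2) fails. Integrating (2.6) over $[b,2b]^2$ gives
$$\operatorname{Cov}(X_0,X_j)\ge cF(bk^{-j})\ge c\Big[1-\exp\Big\{-\sum_{l\ge1}G(bk^{-j-l})\Big\}\Big].$$
Since $\sum_{j,l}G(bk^{-j-l})=\infty$, we get $B=\infty$. Finally $H(z)\ge c\log^-z$ for small $z$, and $d\Lambda\ge dG$, so $V=\infty$. ∎

The next lemma uses the martingale decomposition of Gordin (1969), which is explicit in this model.

**Lemma 2.2.** *We have $B<\infty$, the variables $n(\bar X_n-\mu)^2$, $n\ge1$, are uniformly integrable, and*
$$E[|\bar X_n-\mu|^r;\mathcal A_n]\le Cn^{-r/2}.\tag{2.7}$$

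**Proof.** Define
$$\varphi(s)=\sum_{l\ge0}k^l\prod_{j=0}^{l-1}S(k^js),\qquad h(x)=\int_1^x\varphi(s)\,ds,\qquad \psi(x)=Eh(k(x\wedge Z_1)).$$
Once $k^ls\ge x_*$, successive terms of the series have ratio at most $kq<1$. Thus $\varphi(s)\le C(1+1/s)$, and $h(X_0)$ is integrable by Lemma 2.1.

We have $\psi'(s)=kS(s)\varphi(ks)=\varphi(s)-1$ a.e. So $h(x)-\psi(x)-x$ is constant, and stationarity shows that the constant is $-\mu$. The variables $D_i=h(X_i)-\psi(X_{i-1})$ are martingale differences, and
$$\sum_{i=1}^n(X_i-\mu)=\sum_{i=1}^nD_i+\rho_n,\qquad\rho_n=\psi(X_0)-\psi(X_n).\tag{2.8}$$
The increments of $h$ and $\psi$ between $x$ and $x'$ are bounded by $C(|x-x'|+|\log^-x-\log^-x'|)$. Hence $|h(X_i)-h(kX_{i-1})|\le C(X_{i-1}+\log^-Z_i)$. Centring conditionally on $\mathcal F_{i-1}$, we obtain
$$|D_i|\le C(1+X_{i-1}+\log^-Z_i).\tag{2.9}$$
Since $\min(X_0,Z_1,\dots,Z_n)\le X_n\le k^nX_0$, we also have
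$$|\rho_n|\le C\Big(X_0+X_n+\min(\log^-X_0,n)+\max_{1\le i\le n}\log^-Z_i\Big).$$
For every $K>0$, therefore,
$$n^{-1}E\rho_n^2\le C\Big\{\frac{1+K^2}n+E[\log^-X_0;\log^-X_0>K]+E[(\log^-Z_1)^2;\log^-Z_1>K]\Big\}.$$
Thus $E\rho_n^2=o(n)$. The autocovariances are nonnegative by (2.6), so $\sigma^2B=\lim n\operatorname{Var}\bar X_n=ED_1^2<\infty$.

Split $D_i$ into the conditionally centred versions of $D_i1\{|D_i|\le K\}$ and $D_i1\{|D_i|>K\}$. The sum of the first parts has fourth moment $O(K^4n^2)$. The sum of the second parts has variance at most $nE[D_1^2;|D_1|>K]$, and this expectation tends uniformly to zero as $K\to\infty$, by (2.9). Together with $E\rho_n^2=o(n)$ and $E\bar X_n^r\le C$, this proves uniform integrability.

On $\mathcal A_n$ we have $|\rho_n|\le C(X_0+X_n+\sqrt n)$, and $D_i$ equals $D_i'=D_i1\{kZ_i\ge e^{-\sqrt n}\}$ for $i\le n$. By (2.9) and (C2),
$$|E[D_i'\mid\mathcal F_{i-1}]|\le \frac{C(1+X_{i-1})}{\sqrt n},\qquad E[D_i'^2\mid\mathcal F_{i-1}]\le C(1+X_{i-1})^2,\qquad E|D_i'|^r\le Cn^{r/2-1}.$$
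Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that martingale differences $d_i$ satisfy
$$E\Big|\sum d_i\Big|^r\le C_r\Big\{E\Big(\sum E[d_i^2\mid\mathcal F_{i-1}]\Big)^{r/2}+\sum E|d_i|^r\Big\}.$$
Applying it to $d_i=D_i'-E[D_i'\mid\mathcal F_{i-1}]$ gives (2.7). ∎

Let $M_i(z)=1\{Z_i\le z\}-\Lambda(Z_i\wedge z)$. These are independent martingales in the *level* $z$, with predictable variation $d\langle M_i\rangle=1\{Z_i\ge z\}(1-\Delta\Lambda)d\Lambda$ (Gill, 1980). In particular, for nonrandom $a$ with $\int a^2S\,d\Lambda<\infty$,
$$E\Big(\int a\,dM_i\Big)^2=\int a^2S\,d\Lambda.\tag{2.10}$$
Integrals with respect to $\Lambda$, $G$ or these martingales are over $(0,\omega)$ unless indicated. Put
$$\bar w(z)=\frac{H(z)}{Q(kz)},\qquad D_i^*=-\int1\{z<X_{i-1}\}\bar w(z)\,dM_i(z),\qquad L_n=\sum_{i=1}^nD_i^*.$$

**Lemma 2.3.** *The $D_i^*$ are stationary ergodic martingale differences with variance $V$, and $0<V<\sigma^2B$. Moreover $V\le C$, and $V(G')\to V(G)$ and $\sigma^2(G')\to\sigma^2(G)$ as $G'\to G$.*

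**Proof.** For $s<\omega$, integration by parts gives $1\{Z_1>s\}-S(s)=-S(s)\int_{(0,s]}dM_1/S$. For $s\ge\omega$ the left side vanishes. Therefore
$$D_1=\int_0^{X_0}k\varphi(ks)\big(1\{Z_1>s\}-S(s)\big)ds=-\int1\{z<X_0\}w(X_0,z)\,dM_1(z),$$
where
$$w(x,z)=\frac1{S(z)}\int_z^xk\varphi(ks)S(s)\,ds\le C(x+\log^-z).$$
This bound justifies the interchange of integrals.

By (2.2), $(\varphi(s)-1)Q(s)=\sum_{l\ge1}k^lQ(k^ls)$. Hence
$$E[w(X_0,z)\mid X_0>z]=\frac1{Q(kz)}\int_z^\infty(\varphi(s)-1)Q(s)\,ds=\bar w(z).$$
Lemma 2.1(a) now gives $\bar w(z)\le C(1+z+\log^-z)$, and so
$$V=\int f\,dG,\qquad f(z)=\frac{H(z)^2}{S(z-)Q(kz)}\le\bar w(z)^2Q(z)\le C(1+\log^-z)^2.\tag{2.11}$$
Thus $V\le C$. The assertions about $D_i^*$ follow by conditioning on $\mathcal F_{i-1}$ and using (2.10). The same identity gives
$$\sigma^2B-V=\int\operatorname{Var}\big(w(X_0,z)\mid X_0>z\big)\,Q(kz)\,d\Lambda(z).$$

By (C0) there is $b$ with $G(b)>0$ and $kb<\omega$. For $G$-almost every $z\le b$,
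$$P(z<X_1\le kb)\ge P(z\le Z_1\le b)Q(b)>0,\qquad P(X_1>kb)>0.$$
The function $w(\cdot,z)$ is nondecreasing, and is strictly increasing on $(z,\omega)$. The conditional variance is therefore positive for these $z$, and $V<\sigma^2B$. Also $V>0$, because $H>0$ on $(0,b]$.

As $G'\to G$, the functions $S(z)$, $S(z-)$, $Q(z)$ and $H(z)$ converge pointwise, and the first two moments of $X_0$ converge. This follows from (2.2), Lemma 2.1(a) and dominated convergence. The bound (2.11) then gives the convergence of $V$. ∎

The next lemma is the main step. Write $y(z)=Q(z)S(z-)$, so that $y(z+)=Q(kz)$.

**Lemma 2.4.** *With probability at least $1-Cn^{-\varepsilon}$ we have $\tilde k_n=k$ and*
$$\sup_z|\bar Y(z)-y(z)|\le n^{-\varepsilon},\qquad\int_0^\infty|\tilde Q_n-Q|(x)\,(1+\log^+x)\,dx\le Cn^{-\varepsilon},\tag{2.12}$$
$$|\tilde\mu_n-\mu-L_n/n|\le Cn^{-(1+\varepsilon)/2}.\tag{2.13}$$

**Proof.** We may assume that $n$ is large. The proof of Lemma 2.1(b) shows that, outside an event of exponentially small probability, $X_i=kX_{i-1}$ for some $2\le i\le n$. Then $\tilde k_n=k$ and $\hat\sigma_n>0$. So we may compute all statistics with the true $k$, in which case
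$$J_i=1\{Z_i<X_{i-1}\},\qquad Y(z)=\sum_{i=1}^n1\{X_{i-1}>z,\ Z_i\ge z\}.$$
Put
$$\eta=n^{-\varepsilon},\qquad \pi=n^{-1+6\varepsilon},\qquad x_n=\inf\{x:Q(x)\le\pi\},\qquad I=(0,x_n/k).$$
Then $x_n\le Cn^{1/r}$, $Q(x_n)\le\pi$, and $y(z)\ge Q(kz)>\pi$ on $I$. We shall discard a fixed number of events, each of probability $O(\eta)$. All moments below are unconditional.

*Step 1: the risk set.* The variable $\bar Y(z)$ equals $S(z-)n^{-1}\sum_i1\{X_{i-1}>z\}$ plus an average of martingale differences, each of variance at most $y(z)$. By (2.5) it has mean $y(z)$ and variance at most $Cy(z)/n$.

Both $y$ and $\bar Y$ are nonincreasing. Divide $\{y>\pi\}$ into $O(\eta^{-1}\log n)$ intervals, on each of which $y$ varies by a factor of at most $1+\eta/3$. The supremum and infimum of $\bar Y$ over such an interval are monotone limits of values $\bar Y(z)$, so they obey the same variance bound. Each has relative deviation from its mean exceeding $\eta/3$ with probability at most $C/(\eta^2n\pi)=C\eta^4$. On $\{y\le\pi\}$, the supremum of $\bar Y$ has mean at most $\pi$. We may thus assume
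$$|\bar Y-y|\le\eta y\ \text{ on }\{y>\pi\},\qquad\bar Y\le\eta\ \text{ on }\{y\le\pi\}.$$
This gives the first part of (2.12). It also shows that $Y>0$ on the open interval $I$, and hence $\tilde S_n=S_n$ there.

*Step 2: a martingale in the level.* Let $(\mathcal G_z)$ be the usual filtration generated by $X_0$ and the processes $1\{Z_i\le z\}$, $1\le i\le n$. We have
$$1\{X_{i-1}>z\}=1\{k^{i-1}X_0>z\}\prod_{l=1}^{i-1}1\{z<k^{i-l}Z_l\}.$$
Because $k>1$, each $k^{i-l}Z_l$ is a predictable time. The displayed process is therefore predictable. Consequently
$$M=N-\int Yd\Lambda=\sum_{i=1}^n\int1\{X_{i-1}>z\}\,dM_i$$
is a $(\mathcal G_z)$-martingale with $d\langle M\rangle=Y(1-\Delta\Lambda)d\Lambda$.

Define $d\zeta=dM/(nQ(kz))$ and $d\Gamma=d\Lambda/Q(kz)$. Since $y(1-\Delta\Lambda)=Q(kz)$, a predictable $a$ bounded in absolute value by a nonrandom $a_0$ satisfies
$$E\Big(\int a\,d\zeta\Big)^2\le\frac1n\int a_0^2\,d\Gamma.\tag{2.14}$$
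Since $d(1/S)=d\Lambda/S$, we also have
$$\Gamma(z)\le G(z)/Q(kz).\tag{2.15}$$

For $z<\omega$ let
$$\xi(z)=\int_{(0,z]}\frac{S_n(v-)}{S(v)}\frac{1\{Y(v)>0\}}{Y(v)}\,dM(v).$$
The pathwise Duhamel identity (Gill, 1980) says that $1-\xi(z)=S_n(z)/S(z)$ whenever $Y(z)>0$. Thus $1-\xi$ is a nonnegative martingale with mean one. By the maximal inequality we may assume $\sup(1-\xi)\le1/\eta$. In particular,
$$\tilde S_n\le S/\eta\quad\text{everywhere}.\tag{2.16}$$

We have $d\xi=\kappa\,d\zeta$, where $\kappa(v)=(1-\xi(v-))\,y(v)1\{Y(v)>0\}/\bar Y(v)$. So far $0\le\kappa\le2/\eta$ on $I$. By Doob's inequality, (2.14) and (2.15),
$$P\Big(\sup_{z\in I}\Big|\int_{(0,z]}\min(\kappa,2/\eta)\,d\zeta\Big|>\eta\Big)\le\frac4{\eta^4n\pi}=4\eta^2.$$
We may therefore assume $|\xi|\le\eta$ on $I$, and hence $|\kappa-1|\le3\eta$ on $I$. Let $\kappa^*$ be the projection of $\kappa$ on $[1-3\eta,1+3\eta]$, and let $\xi^*=\int\kappa^*d\zeta$. Then $\xi^*$ is a martingale, and outside the discarded events it equals $\xi$ on $I$.

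*Step 3: the infinite product.* By (C2), $G(e^{-t})\le Ct^{-2}$. So we may assume that $Z_1,\dots,Z_n$ all exceed $e^{-n}$. Then $|\xi(z)|=G(z)/S(z)\le2G(z)$ for $z\in I$ with $z\le e^{-n}$. Since $\sum_{l\ge0}G(e^{-n}k^{-l})\le C/n$, for $x<x_n$ we get
$$\sum_{j\ge1}|\xi(x/k^j)|\le\Xi(x):=\frac Cn+\sum_{j\ge1:\ x/k^j>e^{-n}}\ \sup_{z\le x/k^j}|\xi^*(z)|.$$
By the inequalities of Doob and Minkowski, with (2.14) and (2.15),
$$\|\Xi(x)\|_2\le\frac Cn+\frac C{\sqrt{nQ(x)}}\sum_{j\ge1:\ x/k^j>e^{-n}}G(x/k^j)^{1/2}\le\frac{C\log n}{\sqrt{nQ(x)}}.$$
For the last bound, $O(\log n)$ terms have $x/k^j\ge e^{-1}$. The remaining terms are dominated by a harmonic sum with $O(n)$ terms.

The function $\Xi$ is nondecreasing. It follows that
$$\|\Xi(x_n-)\|_2\le C\eta^3\log n,\qquad E\int_0^{x_n}Q\,\Xi^2dx\le Cn^{-1/2-10\varepsilon}\log^2n.$$
By Markov's inequality we may assume $\Xi(x_n-)\le\eta$ and $\int_0^{x_n}Q\,\Xi^2dx\le n^{-1/2-\varepsilon}$.

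For $x<x_n$ we have $\tilde Q_n(x)/Q(x)=\prod_j(1-\xi(x/k^j))$. Expanding the product yields
$$\Big|\frac{\tilde Q_n(x)}{Q(x)}-1\Big|\le2\eta,\qquad\Big|\frac{\tilde Q_n(x)}{Q(x)}-1+\sum_{j\ge1}\xi(x/k^j)\Big|\le\Xi(x)^2.\tag{2.17}$$

*Step 4: the upper tail.* By Lemma 2.1(a) we may assume $\max_{i\le n}X_i\le n^{1/r+\varepsilon}$. The function $\tilde Q_n$ vanishes beyond this maximum. By (2.16), (2.17) and (2.2),
$$\tilde Q_n(x_n)=\tilde S_n(x_n/k)\tilde Q_n(x_n/k)\le2Q(x_n)/\eta\le2n^{-1+7\varepsilon}.$$
Also $Q(x)\le\min(\pi,Cx^{-r})$ for $x\ge x_n$. Hence
$$\int_{x_n}^\infty(\tilde Q_n+Q)(1+\log^+x)\,dx\le Cn^{1/r-1+8\varepsilon}\log n\le Cn^{-1/2-\varepsilon}.$$
With (2.17), this proves the second part of (2.12).

*Step 5: the linear term.* Let $H_n(z)=\int_0^{x_n}\nu_x(z)Q(x)\,dx$. Steps 3 and 4 give
$$\tilde\mu_n-\mu=-\int H_n\kappa^*\,d\zeta+O(n^{-1/2-\varepsilon}),$$
while $L_n/n=-\int H\,d\zeta$. Fubini's theorem applies here because $E\int H|d\zeta|\le2\int\bar wQ\,dG<\infty$.

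When $Q(x)>0$, (2.15) and (C2) give
$$\int\nu_x^2\,d\Gamma=\sum_{j\ge1}(2j-1)\Gamma(x/k^j)\le\frac{E\nu_x(Z_1)^2}{Q(x)}\le\frac{C(1+\log^+x)^2}{Q(x)}.$$
By Minkowski's integral inequality, and since $r(1/2-2\varepsilon)>1$,
$$\|H-H_n\|_{L^2(\Gamma)}\le C\int_{x_n}^\infty Q(x)^{1/2}(1+\log^+x)\,dx\le C\pi^{2\varepsilon}\le C\eta.$$
Now $|H_n\kappa^*-H|\le3\eta H+(H-H_n)$ and $\int H^2d\Gamma=V$. By (2.14), the second moment of $\int(H_n\kappa^*-H)\,d\zeta$ is at most $C\eta^2/n$. Its absolute value therefore exceeds $(\eta/n)^{1/2}$ with probability $O(\eta)$. This proves (2.13). ∎

**Lemma 2.5.** *There are numbers $V_n$, depending on the innovation law, such that*
$$|\hat V_n-V_n|+|\hat\sigma_n^2-\sigma^2|\le Cn^{-\varepsilon/2}$$
*with probability at least $1-Cn^{-\varepsilon}$. Moreover $V_n(G')\to V(G)$ as $n\to\infty$ and $G'\to G$ jointly.*

**Proof.** Put
$$g_n(z)=\frac{1\{z\ge1/n\}H(z)^2}{y(z)y(z+)+1/\log n},\qquad V_n=\int g_nQ\,dG.$$
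The function $g_nQ$ is the function $f$ of (2.11) multiplied by a factor in $[0,1]$. In the stated limit this factor tends to one pointwise on $(0,\omega)$. So the last assertion follows by dominated convergence.

For $z\ge1/n$ we have $\nu_x(z)\le C(\log n+\log^+x)$. Hence $H(z)\le C\log n$ and $g_n\le C\log^3n$. On the event of Lemma 2.4, (2.12) gives $|\tilde H_n(z)-H(z)|\le Cn^{-\varepsilon}\log n$ for such $z$, and therefore
$$\Big|\hat V_n-\frac1n\sum_{i=1}^n1\{Z_i<X_{i-1}\}g_n(Z_i)\Big|\le Cn^{-\varepsilon}\log^4n.$$
The average in this display has mean $V_n$. It equals
$$\int g_n(z)\,\frac1n\sum_{i=1}^n1\{X_{i-1}>z\}\,dG(z)$$
plus an average of martingale differences bounded by $C\log^3n$. By (2.5) its standard deviation is $O(n^{-1/2}\log^3n)$. Chebyshev's inequality gives the assertion for $\hat V_n$.

By (2.5) again,
$$E\Big|\frac1n\sum_{i=1}^n1\{X_i>x\}-Q(x)\Big|\le\min\big\{2Q(x),\,C\sqrt{Q(x)/n}\big\}\le Cn^{-2\varepsilon}Q(x)^{1-2\varepsilon}.$$
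Since $r(1-2\varepsilon)>2$, this can be integrated against $dx$ and $2x\,dx$. Thus the first two sample moments have $L^1$ errors $O(n^{-2\varepsilon})$. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.1.** The inequalities for $V$ are in Lemmas 2.2 and 2.3. Let $\Omega_n$ be the event on which the conclusions of Lemmas 2.4 and 2.5 hold. By (2.13), Lemma 2.2 and Chebyshev's inequality,
$$P(\Omega_n^c)\le Cn^{-\varepsilon},\qquad P\big(\Omega_n,\ |\tilde\mu_n-\bar X_n|>n^{-1/2}\log^2n\big)\le C\log^{-4}n.\tag{2.18}$$

*Part (i).* Both bounds in (2.18) are summable over $\mathbb T$. By the Borel–Cantelli lemma, $\hat\theta_n\to V/\sigma^2$ a.s. along $\mathbb T$. By (C2), $\max_{1\le i\le n}\log^-Z_i=o(\sqrt n)$ a.s. So almost surely $\mathcal C_n$ occurs for all large $n\in\mathbb T$. Since $T_0\log T_0\ge A/u$, we have $T_0\to\infty$, and eventually $T=T_0$. Applying the definition of $T_0$ at $T_0$ and at the preceding point of $\mathbb T$ gives $T_0/n^*\to1$.

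To obtain (v) along with the other parts, let the law at risk bound $u$ be $G_u$, where $G_u\to G$ arbitrarily. The size $n^*$ is still computed at $G$. Put $\ell=\log(1/u)$. The bounds on $\hat\theta_n$ force $T_0$ to lie in
$$W=\mathbb T\cap[c/(u\ell),\ C\ell/u],$$
a set of $O(\ell^2)$ points. Let $\Omega=\bigcap_{n\in W}\Omega_n$. Then $P(\Omega^c)=O(u^{\varepsilon/2})$.

By Lemmas 2.3 and 2.5, on $\Omega$ all the $\hat\theta_n$ with $n\in W$ lie within a nonrandom $o(1)$ of $V(G)/\sigma^2(G)$. Hence there are nonrandom integers $n_\pm\sim n^*$ with $n_-\le T_0\le n_+$ on $\Omega$. Write $\mathcal C=\mathcal C_{T_0}$. By (2.18) and Lemma 2.1(b),
$$P(\mathcal C^c)\le P(\Omega^c)+P(\log^-X_0>\sqrt{n_-})+n_+P(\log^-Z_1>\sqrt{n_-})+C\ell^{-2}\to0.\tag{2.19}$$

*Part (ii) and the second half of (v).* Since $T\le C\ell n^*$ and $m\le Cn^*$,
$$E|T/n^*-1|\le o(1)+C\ell P(\Omega^c)+CP(\mathcal C^c)\to0.$$

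*Part (iii).* Doob's inequality gives $E\max_{n_-\le n\le n_+}(L_n-L_{n_-})^2=o(n^*)$. With (2.13), this yields
$$E\big[(\tilde\mu_{T_0}-\mu-L_{n_-}/n_-)^2;\Omega\big]=o(u).\tag{2.20}$$
Take $G_u=G$. The central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961) gives $L_n/\sqrt n\xrightarrow{d}N(0,V)$. Part (iii) follows from (i), (2.19) and (2.20).

*Part (iv) and local validity.* For general $G_u$,
$$E(\hat\mu-\mu)^2\le E[(\tilde\mu_{T_0}-\mu)^2;\Omega]+\sum_{n\in W}E[(\tilde\mu_n-\mu)^2;\mathcal C_n\cap\Omega^c]+E[(\bar X_m-\mu)^2;\mathcal C^c].$$
By (2.20) and Lemma 2.3, the first term is at most $(1+o(1))V/n^*=(1+o(1))\sigma^2u/A$.

By the definition of $\mathcal C_n$, (2.7) and Hölder's inequality, the second term is at most
$$\sum_{n\in W}\frac Cn\Big\{P(\Omega^c)^{1-2/r}+P(\Omega^c)\log^4n\Big\}=o(u).$$
The third term is $o(u)$ by (2.19) and the uniform integrability in Lemma 2.2.

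Thus $\limsup R(G_u)/u\le1$ for every choice of $G_u\to G$, which is local validity. For $G_u=G$, parts (i) and (iii) and Fatou's lemma give $\liminf R/u\ge1$. ∎

The lemmas also sharpen Jacob's theorem for its own stopping rule.

**Corollary 2.1.** *Assume (C0)–(C2), and suppose that $B=B(k)$ is a known function of $k$. Let*
$$T_\mu=\inf\{n\ge m_u:n\ge AB(\tilde k_n)/u\},$$
*where $m_u/\log(1/u)\to\infty$ and $um_u\to0$. Then $E|T_\mu-\lceil n_0\rceil|\to0$, and (i)–(iv) hold for $(T_\mu,\bar X_{T_\mu})$ with $n_0$ and $\sigma^2B$ in place of $n^*$ and $V$.*

**Proof.** The first time $\tau$ at which $\tilde k_n=k$ has an exponential tail, and $\tilde k_n=k$ thereafter. For small $u$ we have $T_\mu\le\max(\tau,\lceil n_0\rceil)$, and $T_\mu=\lceil n_0\rceil$ on $\{\tau\le m_u\}$. The complementary event has probability smaller than every power of $u$. This proves the assertions about $T_\mu$.

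By the dominated ergodic theorem, $\sup_n\bar X_n\in L^r$. Hölder's inequality then shows that the complementary event contributes $o(u)$ to the risk. The remaining assertions follow from (2.8) and the martingale central limit theorem. ∎

## 3. Optimality of the sample size

We now compare (2.4) with arbitrary procedures. A competitor consists of a finite stopping time $T$ for the observations and an estimator based on $X_0,\dots,X_T$. It may be designed with knowledge of $k$ and of the central law $G$.

**Theorem 3.1.** *Assume (C0) and (C1). For every family of procedures that is locally valid at $G$, and every $\delta>0$,*
$$\liminf_{u\to0}\ u\sup_{G'\in\mathcal N_\delta}E_{G'}T\ \ge\ AV/\sigma^2.$$
*If (C2) holds, the procedure (2.4) attains this bound as $\delta\to0$. If (C2) fails, the left side is infinite.*

We use two lemmas on a one-parameter submodel. Fix a compact interval $K\subset(0,\omega)$ with
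$$V_K=\int_K\bar w(z)^2Q(kz)\,d\Lambda(z)>0.$$
Even without (C2), $\bar w$ is bounded on $K$. Hence $g(Z_1)=-\int_K\bar w\,dM_1$ is a bounded function of $Z_1$ with mean zero. For small $|t|$ let $dG_t=(1+tg)\,dG$.

Write $P_t$ for the law of the stationary process with innovation law $G_t$, and $Q^{(t)}$ and $\mu(t)$ for its survival function and mean. Write $P_t^\lambda$ for the law of the same chain started from $\lambda$. Constants may now depend on $K$.

**Lemma 3.1.** *The function $\mu(t)$ is continuously differentiable near zero, and $\mu'(0)=V_K$.*

**Proof.** By the martingale property, $E[g(Z_1)\mid Z_1>z]=\bar g(z)$, where $\bar g(z)=\int_{K\cap(0,z]}\bar w\,d\Lambda$. Hence
$$Q^{(t)}(x)=Q(x)\prod_{j\ge1}\big(1+t\bar g(x/k^j)\big).$$
At most $C(1+\log^+x)$ factors differ from one. So $|\partial_tQ^{(t)}(x)|\le CQ^{(t)}(x)(1+\log^+x)$, and Lemma 2.1(a) permits differentiation under the integral sign. At zero,
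$$\mu'(0)=\int_0^\infty Q(x)\sum_{j\ge1}\bar g(x/k^j)\,dx=\int_KH\bar w\,d\Lambda=V_K.\qquad∎$$

**Lemma 3.2.** *Given $\gamma\in(0,1)$, there are a law $\lambda$ and a constant $C_\gamma$ such that the following hold for all sufficiently small $t_0$ and all $|t|\le t_0$.*

*(a) $P_t\ge(1-\gamma)P_t^\lambda$.*

*(b) Suppose $\sup_{|t|\le t_0}E_tT<\infty$. Under $P_t^\lambda$, the stopped sample has a density that is smooth in $t$, a centred score, and Fisher information*
$$\mathcal I(t)\le C_\gamma+(1+\gamma)V_KE_t^\lambda T.$$

**Proof.** (a) Write $X_0=\min(W_l,k^lX_{-l})$, where $W_l=\min_{1\le j\le l}k^jZ_{1-j}$ is independent of $X_{-l}$. Let $\lambda$ be the $P_0$-law of $W_l$ given $W_l\le b$. For every Borel set $D$,
$$P_t(X_0\in D)\ge(1-|t|\,\|g\|_\infty)^l\,Q^{(t)}(bk^{-l})\,P_0(W_l\le b)\,\lambda(D).$$
Choose $b$ large, then $l$ large, then $t_0$ small. The coefficient of $\lambda(D)$ is then at least $1-\gamma$.

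(b) Observing $x\wedge Z_i$ amounts to observing $1\{Z_i\le z\}$ for $z<x$. The transition likelihood ratio of $G_t$ to $G$ is therefore $1+ts_i$, where
$$s_i=E_0[g(Z_i)\mid X_{i-1},X_i]=-\int_K1\{z<X_{i-1}\}\bar w\,dM_i.$$
The stopped sample has density $\prod_{i\le T}(1+ts_i)$ with respect to its law under $P_0^\lambda$. Its score $\sum_{i\le T}s_i/(1+ts_i)$ is a martingale with bounded increments, stopped at a time which is integrable by (a). So the score is centred, and
$$\mathcal I(t)\le\frac1{1-t_0\|g\|_\infty}E_t^\lambda\sum_{i\le T}\iota(X_{i-1}),\qquad\iota(x)=\int_K1\{z<x\}\bar w^2S\,d\Lambda.$$
The function $\iota$ is bounded and nondecreasing.

Fix an integer $a\ge1$. For $i>a$ we have $X_{i-1}\le\min_{1\le j\le a}k^jZ_{i-j}$. This minimum is distributed as $W_a$ and is independent of $\mathcal F_{i-a-1}$. Moreover $\{T\ge i\}\subset\{T\ge i-a\}\in\mathcal F_{i-a-1}$. Hence
$$E_t^\lambda\sum_{i\le T}\iota(X_{i-1})\le a\|\iota\|_\infty+E_t\iota(W_a)\,E_t^\lambda T.$$
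Finally,
$$E_t\iota(W_a)\le(1+t_0\|g\|_\infty)^a\int_KQ_a\bar w^2S\,d\Lambda,$$
and the integral decreases to $V_K$ as $a\to\infty$. Choose $a$ large and then $t_0$ small. ∎

**Proof of Theorem 3.1.** We use the van Trees inequality (Gill and Levit, 1995). It applies to a dominated family on $[-t_0,t_0]$ whose densities are absolutely continuous in $t$ and have centred scores. Let $\mu(t)$ be absolutely continuous, and let $\chi$ be a smooth prior density that vanishes at the endpoints and has $\int\chi'^2/\chi<\infty$. Then every estimator satisfies
$$\int E_t^\lambda(\hat\mu-\mu(t))^2\chi(t)\,dt\ge\frac{(\int\mu'\chi)^2}{\int\mathcal I\chi+\int\chi'^2/\chi}.$$

Fix $\gamma\in(0,1)$. Choose $t_0$ so small that Lemma 3.2 applies and that, for all $|t|\le t_0$ and all sufficiently small $u$,
$$G_t\in\mathcal N_\delta,\qquad\mu'(t)\ge(1-\gamma)V_K,\qquad\sigma^2(G_t)\le(1+\gamma)\sigma^2,\qquad R(G_t)\le(1+\gamma)u.$$
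Let $\bar T=\sup_{\mathcal N_\delta}E_{G'}T$, which we may assume finite. Lemmas 3.1 and 3.2 give
$$\frac{(1+\gamma)^2\sigma^2u}{(1-\gamma)A}\ \ge\ \frac{(1-\gamma)^2V_K^2}{C'+(1+\gamma)(1-\gamma)^{-1}V_K\bar T},$$
where $C'$ does not depend on $u$. Let $u\to0$, then $\gamma\to0$, and then let $K$ increase to $(0,\omega)$. Since $V_K\uparrow V$, the bound follows. The last two assertions follow from Theorem 2.1(v) and Lemma 2.1(c). ∎

The bound concerns an unknown innovation law. It does not rule out further savings when a parametric family for $G$ is given.

## 4. The saving in exponential and two-point minification processes

Let $Z_i$ be exponential with rate $k-1$. Then $Q(x)=e^{-x}$ and $\sigma^2=1$. The autocorrelations are $k^{-j}$ (Tavares, 1980), so $B=(k+1)/(k-1)$. Here $H(z)=\sum_{j\ge1}e^{-k^jz}$ and $d\Lambda=(k-1)\,dz$, and (2.3) gives
$$\frac{n^*}{n_0}=\frac{(k-1)^2}{k(k+1)}\sum_{i,j\ge0}\frac1{k^i+k^j-1}.$$
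This is about $0.88$ at $k=2$. As $k\downarrow1$, comparison of the monotone sum with an integral gives the limit
$$\frac12\int_0^\infty\!\!\int_0^\infty\frac{ds\,dt}{e^s+e^t-1}=\frac12\int_0^1\!\!\int_0^1\frac{da\,db}{1-ab}=\frac{\pi^2}{12},$$
where $a=1-e^{-s}$ and $b=1-e^{-t}$.

The ratio can be arbitrarily small, even for bounded innovations. Take $k=2$ and an integer $l>3$. Let $Z_i$ equal $1$ with probability $3/4$ and $2^l$ with probability $1/4$. Then $X_0$ is distributed as $2^{\min(\tau,l+1)}$, where $P(\tau>j)=4^{-j}$ for $j\ge0$. Hence $\mu\le3$ and $EX_0^2\ge3l$.

Only $z=1$ contributes to (2.3). We have $Q(2)=1/4$, $\Delta\Lambda(1)=3/4$ and $H(1)=\sum_{j\ge1}E(X_0-2^j)^+\le2$. So $V\le12$. Since $B\ge1$,
$$\frac{n^*}{n_0}\le\frac{12}{3l-9}\to0\qquad(l\to\infty).$$

## 5. Sequential interval estimation

Suppose that an interval for $\mu$ of width $2d$ and coverage $1-\alpha$ is wanted. Let $z_\alpha$ be the upper $\alpha/2$ point of $N(0,1)$. Theorem 3.4.1 of Jacob (1998) centres the interval at the sample mean and uses about $K_0=z_\alpha^2\sigma^2B/d^2$ observations.

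Let $V_n^\dagger$ be the point of $[1/\log n,\log n]$ nearest to $\hat V_n$, and put
$$T_d=\min\{n\in\mathbb T:n\ge z_\alpha^2V_n^\dagger/d^2\},\qquad K^*=z_\alpha^2V/d^2.$$

**Theorem 5.1.** *Under (C0)–(C2) we have $K^*/K_0=V/(\sigma^2B)<1$, and as $d\to0$:*

*(i) $T_d/K^*\to1$ a.s.;*

*(ii) $E|T_d/K^*-1|\to0$;*

*(iii) $P(|\tilde\mu_{T_d}-\mu|\le d)\to1-\alpha$.*

**Proof.** By Lemma 2.5 and the Borel–Cantelli lemma, $V_n^\dagger\to V$ a.s. along $\mathbb T$. This gives (i).

Put $u=d^2$ and define $\ell$, $W$ and $\Omega$ as in the proof of Theorem 2.1, with constants chosen so that $T_d\in W$. On $\Omega$ the time $T_d$ lies between nonrandom integers $n_\pm\sim K^*$. Hence $E|T_d/K^*-1|\le o(1)+C\ell P(\Omega^c)\to0$, which is (ii).

The derivation of (2.20) applies to $T_d$ and gives $\sqrt{K^*}(\tilde\mu_{T_d}-\mu)\xrightarrow{d}N(0,V)$. Since $d\sqrt{K^*/V}=z_\alpha$, part (iii) follows. ∎
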